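# The Critical Exponent of Eigenvector Overlaps in Complex Symmetric Power-Law Banded Random Matrices with Cauchy Disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical work on non-Hermitian power-law banded random matrices has found that eigenvector overlaps scale anomalously at the localisation transition. We determine the critical scaling of the diagonal overlap rigorously for one such ensemble. It is defined on a ring of $N$ sites, with isotropic complex Cauchy on-site energies and complex symmetric Gaussian hopping of fixed bandwidth, whose amplitude decays with exponent $1/2<p<1$. For every disorder strength and complex energy, the mean diagonal overlap grows as $N^{\theta+o(1)}$, where $\theta$ is $0$, $2p-1$ or $1$. The same $\theta$ is the fractal dimension of the overlap-weighted eigenvectors. The localised phase ($\theta=0$) and the delocalised phase ($\theta=1$) are open, and both occur when the bandwidth is a large constant. Critical points therefore exist, and all of them have exponent $2p-1$.

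---

A localisation transition is characterised by its critical exponents, and these are seldom known exactly [1]. Non-Hermitian systems offer a probe of the transition with no Hermitian counterpart, because their eigenvectors need not be orthogonal. The overlaps of Chalker and Mehlig [2] measure this failure, and they are well understood for mean-field ensembles [3].

Power-law banded random matrices [4] allow these overlaps to be followed through a transition in one dimension. De Tomasi and Khaymovich [5] argued that complex on-site disorder drives such a transition when the decay exponent $p$ of the hopping lies between $1/2$ and $1$. Ghosh, Kulkarni and Roy [6] studied the overlaps in that model. They explained the delocalised side by the Ginibre ensemble and the localised side by perturbation theory. At the transition they observed an intermediate scaling, which neither description covers. That scaling is the subject of this paper.

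The closest rigorous results concern other regimes. Han [7] described the crossover of short-range non-Hermitian band matrices at bandwidth of order $\sqrt N$. Fan, Yang and Yin [8] proved delocalisation for Hermitian power-law band matrices whose bandwidth grows as a power of $N$. Extended states at fixed weak disorder were recently obtained for the Hermitian Anderson model in three or more dimensions [9]. We know of no earlier proof of a critical exponent for a non-Hermitian power-law ensemble.

We treat a complex symmetric version of the model of Refs. [5,6], with Cauchy on-site disorder. For $1/2<p<1$ and fixed bandwidth, only three behaviours are possible.

| | Localised | Critical | Delocalised |
|---|---|---|---|
| Mean diagonal overlap | $N^{o(1)}$ | $N^{2p-1+o(1)}$ | $N^{1-o(1)}$ |
| Overlap-weighted inverse participation ratio | $N^{-o(1)}$ | $N^{1-2p+o(1)}$ | $N^{-1+o(1)}$ |
| Set of parameters | open | closed | open |

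This classification needs no small parameter. The critical exponent is the analogue of the value $2-\eta=\alpha$ for long-range spin systems and percolation with couplings $r^{-1-\alpha}$ [10,11]. Here the variance of the hopping plays the role of the coupling.

We now define the observables. Let $H=H^T$ have eigenvalues $z_\alpha$ and unit right eigenvectors $\psi_\alpha$. The diagonal overlap is $O_{\alpha\alpha}=\langle L_\alpha|L_\alpha\rangle\langle R_\alpha|R_\alpha\rangle=|\psi_\alpha^T\psi_\alpha|^{-2}$. Its resolved mean, as in Refs. [2,6], and the associated inverse participation ratio are

$$O^{\rm d}_N(z)=\frac1N\,\mathbb E\sum_\alpha O_{\alpha\alpha}\,\delta(z-z_\alpha),\qquad I_N(z)=\frac{1}{NO^{\rm d}_N(z)}\,\mathbb E\sum_\alpha O_{\alpha\alpha}\,\delta(z-z_\alpha)\sum_x|\psi_\alpha(x)|^4. \tag{1}$$

Both are continuous functions of $z$ in our model (Lemma 7).

The model is $H=\mathrm{diag}(\epsilon_x)+J$ on the ring $\mathbb Z/N\mathbb Z$. The $\epsilon_x$ are independent, with density

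$$\rho(\epsilon)=\frac{W}{2\pi}\,(W^2+|\epsilon|^2)^{-3/2}. \tag{2}$$

The hopping $J=J^T$ is independent of them. Its entries $J_{xy}$, $x\le y$, are independent centred circular complex Gaussians, with

$$\mathbb E|J_{xy}|^2=(1+\delta_{xy})S_{xy},\qquad S_{xy}=\sum_{k\in\mathbb Z}s(x-y+kN),\qquad s(u)=\frac{b^{2p-1}}{(|u|+b)^{2p}}. \tag{3}$$

The bandwidth $b\ge1$ is an integer that does not depend on $N$.

**Theorem.** *Consider the model (2)–(3) with $1/2<p<1$, $W>0$ and $z\in\mathbb C$.*

*(i) The limit $\theta=\lim_{N\to\infty}\log O^{\rm d}_N(z)/\log N$ exists and belongs to $\{0,\,2p-1,\,1\}$. Moreover, $I_N(z)=N^{-\theta+o(1)}$.*

*(ii) For each $b$, the sets $\{\theta=0\}$ and $\{\theta=1\}$ are open in $(p,W,z)$. Hence every continuous path from one to the other contains a point with $\theta=2p-1$.*

*(iii) Given $p$ and $b$, we have $\theta=0$ for all $z$ once $W$ is large. Given $(p,W,z)$, we have $\theta=1$ once $b$ is large. Hence, for every $p$ and $z$ and all sufficiently large $b$, there is a disorder strength $W_c$ at which*
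$$O^{\rm d}_N(z)=N^{2p-1+o(1)}.$$

The full proof is in the Supplementary Material, and we describe its mechanism here. A block of $n$ sites responds to a perturbation with strength $O^{\rm d}_n$. The hopping that connects a typical site of the block to the outside has total variance of order $n^{1-2p}$. We show that the product of these two numbers can be neither polynomially large nor polynomially small at a critical point. This plan follows Hutchcroft's runaway argument for long-range percolation [11]. The correlation inequalities used there are not available here.

On the delocalised side we use the Hermitised log-determinant [12] as a free energy. The on-site disorder prevents a gap in the singular values, and this makes the free energy gained from long hops comparable to the square of an order parameter. The gain is extensive, whereas cutting the ring has only a boundary cost. Order at one large scale therefore passes to all larger scales.

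On the localised side we prove an inequality of Simon–Lieb type [13], which bounds the resolvent of a ring by those of smaller rings. It excludes rare ordered droplets, and it shows that a small product keeps decreasing. Both criteria involve finitely many system sizes, which is why both phases are open.

In conclusion, the diagonal overlap of this ensemble has a single critical exponent, fixed by the decay of the hopping. We have not shown that $W_c$ is unique. Our proof uses both the symmetry $H=H^T$ and the tail of (2), so it does not cover the Hermitian hopping and box disorder of Ref. [6]. The off-diagonal exponent $\nu$ of that work also remains open. If its law $|\Omega|^{-\nu}$ in the eigenvalue spacing holds down to $|\Omega|\sim N^{-1/2}$, the sum rule $\sum_\beta O_{\alpha\beta}=1$ suggests $\nu=1+2\theta$ for $\theta>0$. This reproduces the Ginibre value $3$ and leads to the conjecture $\nu_c=4p-1$. At $p=0.7$ that is $1.8$, against the finite-size estimate $1.5$ of Ref. [6].

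**References**

1. F. Evers and A. D. Mirlin, Rev. Mod. Phys. **80**, 1355 (2008).
2. J. T. Chalker and B. Mehlig, Phys. Rev. Lett. **81**, 3367 (1998).
3. P. Bourgade and G. Dubach, arXiv:1801.01219; Y. V. Fyodorov, Commun. Math. Phys. **363**, 579 (2018); M. Osman, arXiv:2409.16144.
4. A. D. Mirlin, Y. V. Fyodorov, F.-M. Dittes, J. Quezada and T. H. Seligman, Phys. Rev. E **54**, 3221 (1996).
5. G. De Tomasi and I. M. Khaymovich, arXiv:2302.00015.
6. S. Ghosh, M. Kulkarni and S. Roy, arXiv:2304.09892.
7. Y. Han, arXiv:2612.04018.
8. J. Fan, F. Yang and J. Yin, arXiv:2604.12248.
9. OpenAI, *Absolutely continuous spectrum for weak-disorder Anderson models in dimensions at least three*, preprint (2026).
10. M. E. Fisher, S. Ma and B. G. Nickel, Phys. Rev. Lett. **29**, 917 (1972); J. Sak, Phys. Rev. B **8**, 281 (1973).
11. T. Hutchcroft, arXiv:2103.17013 and arXiv:2202.07634.
12. V. L. Girko, Theory Probab. Appl. **29**, 694 (1985).
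13. B. Simon, Commun. Math. Phys. **77**, 111 (1980); E. H. Lieb, *ibid.* **77**, 127 (1980).
14. Z. Burda, J. Grela, M. A. Nowak, W. Tarnowski and P. Warchoł, Phys. Rev. Lett. **113**, 104102 (2014); F. Guerra, Fields Inst. Commun. **30**, 161 (2001).
15. M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).

---

# Supplementary Material

## Conventions and resolvent identities

The parameters $(p,W,z)$ range over a fixed compact set, and $N$ is large. We consider the model on rings of several sizes. The lengths $r,\ell,n$ are integers in $[b,N]$, and $d$ is the distance on the ring.

The letters $c,C$ denote positive constants and $\mathcal L$ denotes a power of $\log N$. They may change from line to line, and they are independent of $b$ unless stated otherwise. "With high probability" (w.h.p.) means outside an event of probability $e^{-c\log^3N}$. The Hilbert–Schmidt norm is $\|\cdot\|_2$. Put

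$$M=H-z,\qquad G=M^{-1},\qquad \sigma_r^2=b^{2p-1}r^{-2p},\qquad t_r=r\sigma_r^2\le1 .$$

A symmetric Gaussian matrix $X$ has *profile* $T$ if it is distributed like $J$ with $S$ replaced by $T$. If $T\le S$ entrywise, we can write $M=M_0+X$ with independent terms. One such profile is the *flat profile* $\sigma_\ell^2/4$ on $B\times B$, where $B$ is an arc of at most $\ell$ sites.

For another, write $s(u)=\int e^{-\lambda|u|}d\mu(\lambda)$, where $d\mu=b^{2p-1}\lambda^{2p-1}e^{-b\lambda}d\lambda/\Gamma(2p)$ and $\int(1+\lambda^{-1})d\mu\le C$. Let $T^r$ be the part of $S$ coming from $\lambda\le1/r$, and let $M^r$ be the model with profile $S-T^r$. The matrix $T^r$ is positive definite, with constant row sums $\asymp t_r$, and

$$T^r_{xy}\asymp\frac{\sigma_r^2}{(1+d(x,y)/r)^{2p}},\qquad T^r_{xy}\le e^{d(x,x')/r}\,T^r_{x'y},\qquad \sum_x(S-T^r)_{xy}\,e^{d(x,y)/r}\le C\log N. \tag{S1}$$

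The last bound follows by integrating $C\min\{n,1+(\lambda-1/r)^{-1}\}$ against $\mu$ over $\lambda>1/r$.

A *field* is a positive diagonal matrix $\omega$, and $\eta$ always denotes a constant field. For a symmetric $M$ define

$$V=(\omega+M^*\omega^{-1}M)^{-1},\quad g=VM^*\omega^{-1}=g^T,\quad P=\omega^{1/2}V\omega^{1/2},\quad \Phi(M,\omega)=\log\frac{\det\omega}{\det V}.$$

Write $v_x=V_{xx}$ and $v(A)=\sum_{x\in A}v_x$. Then

$$V\omega V+g\omega g^*=V,\qquad \partial\Phi/\partial\omega_x=2v_x. \tag{S2}$$

We use the following facts freely.

- By the Cauchy–Binet formula, $e^\Phi$ is a polynomial in $\omega$ with nonnegative coefficients. Thus $\Phi$ is convex in $\log\omega$, and $\Phi(M,0)=\log|\det M|^2$.
- Let $q_i^{-1/2}$ be the singular values of $\omega^{-1/2}M\omega^{-1/2}$. Then $\Phi(\omega)-\Phi(0)=\sum_i\log(1+q_i)$, and $P$ has eigenvalues $q_i/(1+q_i)$.
- Changing $\omega$ by bounded factors changes $V$ (as a quadratic form) and each $q_i$ by bounded factors.
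- $P(\eta)$ increases with $\eta$, while $P(\eta)/\eta^2$ decreases.

Next remove a site $x$. Let $m$ be the off-diagonal part of column $x$, and let the subscript $1$ refer to the remaining matrix, extended by zero. Put

$$a=\omega_x+m^TV_1\bar m,\quad \epsilon^*=z-J_{xx}+m^Tg_1m,\quad w=\epsilon_x-\epsilon^*,\quad R^2=a^2+|w|^2,$$

and $u=e_x-g_1m$, $k=V_1\bar m$. The inverse of $\begin{pmatrix}\omega&-M^*\\ M&\omega\end{pmatrix}$ has first block row $(V,g)$. The Schur complement formula and (S2) give

$$V=V_1-\frac{kk^*}{a}+\phi\phi^*,\qquad \phi=\frac{au-wk}{\sqrt a\,R},\qquad \frac{kk^*}{a}\le V_1, \tag{S3}$$

$$Ve_x=\frac{au-wk}{R^2},\qquad v_x=\frac{a}{R^2},\qquad u^*\omega u+k^*\omega k=a. \tag{S4}$$

Let $\mathbb E_x$ average over $\epsilon_x$. Then $\mathbb E_xv_x^2\le\pi\|\rho\|_\infty$, whatever the hopping. Also $\operatorname{Tr}P(\eta)\ge\frac12\min(1,\eta^2\|G\|_2^2)$. On $n$ sites we therefore have

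$$\mathbb Ev_x^2\le C,\qquad \mathbb P(\|G\|_2\ge1/\eta)\le4\eta^2\,\mathbb E(\operatorname{Tr}V(\eta))^2\le Cn^2\eta^2 . \tag{S5}$$

Integrating (S2) separately below and above $N^{-22}$ gives, for $\eta\le N$,

$$\mathbb E[\Phi(\eta)-\Phi(0)]\le C\log N\;\mathbb E\operatorname{Tr}P(\eta)+N^{-20}. \tag{S6}$$

Finally, $\partial_\zeta\partial_{\bar\zeta}\Phi(M+\zeta\Delta,\omega)=\operatorname{Tr}(V\Delta^*\bar V\Delta)\ge0$ for symmetric $\Delta$. If $X$ has profile $T$, then $f(\lambda)=\mathbb E\Phi(M_0+\sqrt\lambda X,\omega)$ satisfies

$$f'(\lambda)=\mathbb E\sum_{x,y}T_{xy}\,(v_xv_y+|V_{xy}|^2). \tag{S7}$$

In particular, $\mathbb E\Phi$ increases with the profile. Since $f(|\zeta|^2)$ is subharmonic, $f$ is convex in $\log\lambda$. Suppose that $T\le S$ and that $M_0$ contains the Cauchy potential. Using (S5) for $\lambda\le1/N$, we get, for $0<\kappa\le1$,

$$\tfrac\kappa2\,\mathbb E\langle v,Tv\rangle\le f(1+\kappa)-f(1),\qquad f(1)-f(0)\le2\log N\;\mathbb E\langle v,Tv\rangle+C, \tag{S8}$$

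where $v$ is evaluated at $\lambda=1$.

## Averaging over the long hops

The first lemma is a Hamilton–Jacobi comparison, in the spirit of Ref. [14].

**Lemma 1.** *Fix a symmetric $M_0$. Let $X$ have a positive semidefinite profile $T$, supported in $A\times A$, with entries at most $C\sigma^2$. Put $F(\omega)=\mathbb E_X\Phi(M_0+X,\omega)$.*

*(a) $F(\omega)\ge\Phi(M_0,\omega+Ty)-\langle y,Ty\rangle$ whenever $\omega+Ty>0$.*

*(b) $F(\omega)\le\Phi(M_0,\omega+C\sigma1_A+Ty)-\langle y,Ty\rangle$ for some $0\le y\le1/\sigma$.*

*(c) Suppose that $T1_A=t1_A$, that $\sigma\le\eta\le h$, and that $\eta\le\omega\le C\eta$ on $A$. Then*
$$\mathbb E_Xv(A)\le C\,\frac{F(\omega+h1_A)-F(\omega)}{h}+C\,\frac{|A|h}{t}.$$
*Moreover, $\sqrt{\sigma v(A)}$ is a $C$-Lipschitz function of the standard Gaussians in $X$. In particular, $v(A)\le2\mathbb E_Xv(A)+\mathcal L/\sigma$ w.h.p.*

*Proof.* Let $F_\lambda$ correspond to $\sqrt\lambda X$, and put $y_\lambda=1_A\mathbb E_Xv$. By (S7) and Jensen's inequality, $\partial_\lambda F_\lambda\ge\langle y_\lambda,Ty_\lambda\rangle$. Along the path $\omega+(1-\lambda)Ty$, the total derivative of $F_\lambda$ is thus at least
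$$\langle y_\lambda,Ty_\lambda\rangle-2\langle y_\lambda,Ty\rangle\ge-\langle y,Ty\rangle .$$
This proves (a).

Suppose now that the field is at least $\sigma$ on $A$. Let $V_A,g_A$ be the restrictions to $A\times A$. Then $\|V_A\|\le1/\sigma$, and (S2) gives $V_A^2+g_Ag_A^*\le V_A/\sigma$. The variation of $V$ is $-g\,\delta M\,V$ plus its adjoint. For a real diagonal $\varphi$ supported in $A$, it follows that
$$|\nabla\operatorname{Tr}\varphi V|^2\le C\sigma^2\|V_A\varphi g_A\|_2^2.$$
Taking $\varphi=1_A$ gives the Lipschitz claim. Writing $T=\sum_j\varphi_j\varphi_j^T$ and using the Gaussian Poincaré inequality gives
$$\sum T_{xy}\operatorname{Cov}_X(v_x,v_y)\le C\sigma^2\,\mathbb E_X\sum T_{xy}(V_A^2)_{yx}(g_Ag_A^*)_{xy}\le C\sigma^4\,\mathbb E_X\|V_A^2\|_2\|g_Ag_A^*\|_2\le C\sigma\,\mathbb E_Xv(A).$$
Also $\sum T_{xy}|V_{xy}|^2\le C\sigma v(A)$. Hence $\partial_\lambda F_\lambda\le\langle y_\lambda,Ty_\lambda\rangle+C\sigma\mathbb E_Xv(A)$.

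Solve $\dot\omega_\lambda=-Ty_\lambda-C\sigma1_A$ backwards from the value $\omega+\sigma1_A$ at $\lambda=1$. The total derivative of $F_\lambda$ along this path is at most $-\langle y_\lambda,Ty_\lambda\rangle$. This proves (b), with $y=\int_0^1y_\lambda\,d\lambda$.

For (c), abbreviate $F(\omega+\xi1_A)$ to $F[\xi]$. Let $\mathcal M[\xi]$ be the supremum over $y$ of the corresponding right side of (a). Shifting $y$ by $\xi1_A/t$ shows that $\mathcal M[\xi]+|A|\xi^2/t$ is a supremum of affine functions, and hence convex. With $\delta=C\eta$, parts (a) and (b) give $\mathcal M[\xi]\le F[\xi]\le\mathcal M[\xi+\delta]$. For $h\ge3\delta$ we obtain
$$c\delta\,\mathbb E_Xv(A)\le F[2\delta]-F[\delta]\le\mathcal M[3\delta]-\mathcal M[\delta]\le\frac{2\delta}{h-\delta}\Big(F[h]-F[0]+\frac{|A|h^2}{t}\Big).$$
For $h\le3\delta$, we have $F[h]-F[0]\ge ch\,\mathbb E_Xv(A)$ directly. ∎

## The free energy of the long hops

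The next lemma is where the tail of $\rho$ is needed.

**Lemma 2.** *Let the hopping have profile $S'\le S$, and let $N^{-C}\le\omega\le N^C$. Put $\varrho=1+a+|\epsilon^*|$. Then $a\varrho^{-3}\le C\,\mathbb E_x\|\omega^{1/2}Ve_x\|^2$. Moreover, w.h.p. with respect to $m$ alone, for all $\lambda>0$,*
$$\mathbb E_xv_x\le\mathcal L\lambda\,a\varrho^{-3}+\frac{\mathcal L}{\lambda}\Big(\omega_x+\sum_yS'_{xy}\,\mathbb E_xv_y\Big).$$

*Proof.* On $|w|\le2\varrho$, the density of $w$ is at least $c\varrho^{-3}$. On the annulus $a\le|w|\le2a$, the average of $\|\omega^{1/2}Ve_x\|^2$ over the phase of $w$ is at least $a^3/R^4\ge c/a$, by (S4). This proves the first claim.

On the annulus $\varrho\le|w|\le2\varrho$, the phase average of $V$ is at least $(1-a^2/R^2)V_1\ge V_1/2$, by (S3). Hence $\mathbb E_xv_y\ge c(V_1)_{yy}/\varrho$. W.h.p. we have $m^TV_1\bar m\le\mathcal L\sum_yS'_{xy}(V_1)_{yy}$, and then
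$$a/\varrho\le\omega_x+\mathcal L\sum_yS'_{xy}\,\mathbb E_xv_y.$$

On $R\le\varrho/4$ the density of $w$ is at most $C\varrho^{-3}$, and elsewhere $v_x\le16a/\varrho^2$. Thus $\mathbb E_xv_x\le C(\log N)\,a\varrho^{-2}$. Finally, $2\varrho^{-2}\le\lambda\varrho^{-3}+(\lambda\varrho)^{-1}$. ∎

On the ring of size $n\ge r$, define
$$\mathcal E^n_r=\mathbb E\Phi(M,0)-\mathbb E\Phi(M^r,0),\qquad e^n_r(\eta)=\mathbb E\langle v,T^rv\rangle ,$$
where $v$ belongs to $(M,\eta)$. These two quantities are comparable.

**Lemma 3.** *Let $0<\eta\le N$.*

*(a) $\mathcal E^n_r\le\mathcal L\,(e^n_r(\eta)+n\eta^2/t_r+1)$.*

*(b) If $X'$ has profile $T'\le T^r$ and $v$ belongs to $(M^r+X',\eta)$, then*
$$\mathbb E\langle v,T'v\rangle\le\mathcal L\,(\mathcal E^n_r+n\eta^2/t_r+n/r).$$

*Proof.* In this proof $P$ belongs to $M^r$.

(a) Let $D=\mathbb E\Phi(M,\eta)-\mathbb E\Phi(M^r,\eta)$. By (S8), $D\le\mathcal L(e^n_r(\eta)+1)$. Apply Lemma 1(a) with $T^ry=\eta$, and use $\Phi(2\eta)-\Phi(\eta)\ge\operatorname{Tr}P(\eta)$. This gives $\mathbb E\operatorname{Tr}P(\eta)\le D+Cn\eta^2/t_r$. By (S6), $\mathcal E^n_r\le D+\mathcal L\,\mathbb E\operatorname{Tr}P(\eta)+1$, and (a) follows.

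(b) Put $Q(\omega)=\langle\omega,(T^r)^{-1}\omega\rangle\ge c\sum_x\omega_x^2$. Let $\mathcal C$ be the set of fields with values in $[N^{-2},N^2]$ such that $|\log\omega_x-\log\omega_y|\le d(x,y)/r$.

*Step 1: there is no gap.* We claim that there is $Z\ge0$, with $\mathbb EZ\le\mathcal Ln/r$, such that
$$\operatorname{Tr}P\le\mathcal L\operatorname{Tr}P^2+Q/4+Z\qquad\text{for all }\omega\in\mathcal C. \tag{S9}$$
Choose $\mathcal C'\subset\mathcal C$, with $\log|\mathcal C'|\le\mathcal Ln/r$, which approximates every member of $\mathcal C$ within a bounded factor. Adjoin the zero field, for which $P=0$. For a power $\mathcal L_*$ of $\log N$, define
$$\mathcal D(\omega)=\operatorname{Tr}P-\mathcal L_*\operatorname{Tr}P^2-\frac1{\log N}\sum_x\omega_x^2 .$$
Let $\langle\cdot\rangle$ be the average over $\mathcal C'$ with weights proportional to $e^{\mathcal D/\mathcal L_*}$.

Resampling row and column $x$ changes $P$ by a matrix of rank at most four, by (S3). It therefore changes each weight by a bounded factor. So Lemma 2 may be applied under $\mathbb E\langle\cdot\rangle$ at the cost of a constant. Multiply it by $\omega_x$ and sum over $x$, using (S1) and $\operatorname{Tr}P^2=\sum_x\omega_x\|\omega^{1/2}Ve_x\|^2$. The result is
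$$\mathbb E\langle\operatorname{Tr}P\rangle\le\mathcal L\lambda\,\mathbb E\langle\operatorname{Tr}P^2\rangle+\frac{\mathcal L}\lambda\,\mathbb E\Big\langle\sum_x\omega_x^2+\operatorname{Tr}P\Big\rangle+1,$$
with $\mathcal L$ independent of $\mathcal L_*$. Choosing $\lambda$ and then $\mathcal L_*$ gives $\mathbb E\langle\mathcal D\rangle\le2$. Since $0\le\max\mathcal D\le\langle\mathcal D\rangle+\mathcal L_*\log|\mathcal C'|$, the claim holds with $Z=C\max\mathcal D$.

*Step 2: a slightly stronger hopping gains little.* Let $\Psi(\omega)=\Phi(M^r,\omega)-\Phi(M^r,0)$ and $\mathcal M=\sup_\omega(\Psi-Q)\ge0$. Lemma 1(a), in the limit of zero field, gives $\mathbb E\mathcal M\le\mathcal E^n_r$. Put $\Delta=4\Psi(\omega/2)-\Psi(\omega)$. Testing $\mathcal M$ at $\omega/2$ gives
$$\Psi-Q+\Delta\le4\mathcal M.$$
Differentiation shows that
$$\frac12\Big(\frac q{1+q}\Big)^2\le\log(1+q)-\frac q{1+q}\le\frac43\big[4\log(1+q/4)-\log(1+q)\big].$$
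Hence (S9) implies $\Psi\le\mathcal L\Delta+Q/4+Z$. Eliminating $\Delta$, we find $\kappa\ge1/\mathcal L$ such that
$$\Psi-(1-2\kappa)Q\le4\mathcal M+Z\qquad\text{on }\mathcal C. \tag{S10}$$

*Step 3.* Let $X$ have profile $T^r$. By (S8) and monotonicity,
$$\tfrac\kappa2\,\mathbb E\langle v,T'v\rangle\le\mathbb E\Phi(M^r+\sqrt{1+\kappa}\,X,\eta)-\mathbb E\Phi(M^r,0).$$
Condition on $M^r$ and apply Lemma 1(b). With $\eta'=\eta+C\sigma_r$, it yields the field $\omega=\eta'+(1+\kappa)T^ry$, which lies in $\mathcal C$ by (S1), and the bound
$$\Psi(\omega)-\frac{Q(\omega-\eta')}{1+\kappa}\le\Psi(\omega)-(1-2\kappa)Q(\omega)+\frac{Q(\eta')}{\kappa}.$$
Now use (S10) and $Q(\eta')\le C(n\eta^2/t_r+n/r)$. ∎

## Comparing rings of different sizes

The next lemma lets us treat Gaussian bonds as if they were independent of the resolvent that contains them.

**Lemma 4.** *Let $M=M_0+Y+Y^T$, where $Y$ has independent centred circular Gaussian entries with variances $\alpha_x\alpha'_y$. Fix the symmetric matrix $M_0$, a field and a vector $l$. Then w.h.p.*
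$$\|l^TYV^{1/2}\|^2\le\mathcal L\sum_{x,y}|l_x|^2\alpha_x\alpha'_y\,v_y .$$

*Proof.* Let $\gamma$ be a standard complex Gaussian vector, and let $\psi=\psi_0+\Gamma\gamma$ with $\psi_0,\Gamma$ fixed. We first show that
$$|\gamma^T\psi|\le\mathcal L\|\psi\|\quad\text{w.h.p.} \tag{S11}$$
Let $s_1\ge s_2\ge\dots$ be the singular values of $\Gamma$. Put $j_0=\lceil\log^3N\rceil$ and $\Sigma^2=\sum_j\min(s_j,s_{j_0})^2$. Let $\Pi_0$ project onto the span of $\psi_0$ and the first $j_0$ left singular vectors.

W.h.p., $|\gamma^T\Pi_0\psi|\le\|\Pi_0\bar\gamma\|\|\psi\|\le\mathcal L\|\psi\|$. The remainder $\gamma^T(1-\Pi_0)\Gamma\gamma$ is a centred quadratic form with variance at most $2\Sigma^2$, so it is at most $\mathcal L\Sigma$ w.h.p. If $\Sigma>0$, then
$$\mathbb E\,e^{-\|\psi\|^2/s_{j_0}^2}\le\prod_j(1+s_j^2/s_{j_0}^2)^{-1}\le e^{-\Sigma^2/2s_{j_0}^2}.$$
Hence $\mathbb P(\|\psi\|\le\Sigma/2)\le e^{-j_0/4}$, which proves (S11).

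Now put $\xi^T=l^TY$. Since the variances are products, Gaussian regression gives $Y=l_0\xi^T+Y^\perp$, with $l_0$ deterministic and $Y^\perp$ independent of $\xi$. Condition on $Y^\perp$. After a congruence $M\mapsto O^TMO$ we may assume that $\omega=1$, that $l_0$ is proportional to some $e_x$, and that $\xi=D\gamma$ for a fixed matrix $D$. In (S3), $V_1$ is then fixed and $u$ is a complex affine function of $\gamma$.

Write $\hat V=D^TV\bar D$ for matrices and $\hat u=D^Tu$ for vectors. We must show that $\gamma^T\hat V\bar\gamma\le\mathcal L\operatorname{Tr}\hat V$. Let $\Pi$ project off the top eigenvector of $\hat V_1$. By (S3) and interlacing,
$$\operatorname{Tr}\Pi\hat V_1\Pi\le\operatorname{Tr}\hat V,\qquad\|\hat\phi\|^2\le\operatorname{Tr}\hat V .$$
Also $\phi=c_0u+k'$, where $c_0$ is a scalar and $k'k'^*\le V_1$. It follows that $\|c_0\Pi\hat u\|^2\le4\operatorname{Tr}\hat V$ and
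$$\gamma^T\hat V\bar\gamma\le2\|(1-\Pi)\bar\gamma\|^2\operatorname{Tr}\hat V+6\,\gamma^T\Pi\hat V_1\Pi\bar\gamma+4|c_0\gamma^T\Pi\hat u|^2 .$$
W.h.p. each term is at most $\mathcal L\operatorname{Tr}\hat V$. For the first two this is a Gaussian tail bound, and for the third it follows from (S11). ∎

View the hopping on a ring of size $n$ as a sum of independent *bonds*, one for each pair $\{x,y\}\subset\mathbb Z$ modulo translation by $n$. For an interval $I$, the *open chain* $M_I$ keeps only the on-site terms and the bonds inside $I$.

Let $B$ be an arc of at most $\ell/4$ sites in a ring of size $n\ge\ell$, where $\ell\ge\log N$. Centre an interval of $\ell$ sites on $B$, and close its open chain into a ring of size $\ell$ with fresh independent bonds. We call the result the *local ring* $M'$ of $B$. Extend $v$ periodically to $\mathbb Z$, and put
$$\tilde v(B)=\sum_{y\in\mathbb Z}\big(1+\operatorname{dist}(y,B)/\ell\big)^{-2p}v_y .$$

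**Lemma 5.** *Let $v$ belong to $(M,\omega)$ and $V'$ to $(M',\eta)$, where $\omega\asymp\eta$ on the interval. Then w.h.p.*
$$v(B)\le\mathcal L\operatorname{Tr}V'\,\Big(1+\frac{\sigma_\ell^2}{\eta}\,\tilde v(B)\Big).$$

*Proof.* Write $\sigma=\sigma_\ell$. Take half-integers $i_-,i_+$ in the first and last thirds of the interval, and let $I\supset B$ consist of the sites between them. Let $M''$ have the conditional law of $M'$ given $M_I$, and be conditionally independent of $M$.

The identity $1=\eta V''+g''M''$ gives
$$1_IV^{1/2}=\eta V''1_IV^{1/2}+g''1_IMV^{1/2}+g''(M''1_I-1_IM)V^{1/2}.$$
Both $\omega^{1/2}V^{1/2}$ and $\omega^{-1/2}MV^{1/2}$ are contractions. By (S2), the first two terms therefore have squared Hilbert–Schmidt norm at most $C\operatorname{Tr}V''$. In the third term,
$$M''1_I-1_IM=(Y''_++Y''_-)^T-(Y_++Y_-),$$
where $Y_\pm$ and $Y''_\pm$ contain the bonds of $M$ and $M''$ that leave $I$ to the right and to the left.

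The variance matrix of $Y_+$ is a sum of $\mathcal L$ nonnegative products and a remainder of relative size at most $N^{-2}$. To see this, let $i=i_+-x$ and $j=y-i_+$.

- For dyadic $L$, the set $\{L/2\le\max(i,j)<L,\ j<n\}$ consists of two rectangles. Expand $s(i+j)$ there in powers of $L-i$ and $L-j$.
- For $j=kn+j'$ with $k\ge1$ and $0<j'<n$, expand in powers of $n-i$ and $n-j'$, and sum over $k$.

These binomial series have nonnegative coefficients and argument at most $3/4$, so they may be truncated at degree $C\log N$. The other three matrices are treated in the same way.

Apply Lemma 4 to each product, and bound the remainder entrywise. For $Y_\pm$, take $l$ to be a row of $g''$. For $Y''_\pm$, take $l$ to be a column of $1_IV^{1/2}$. Using $g''^*g''\le\overline{V''}/\eta$, we obtain w.h.p.
$$v(B)\le C\operatorname{Tr}V''+\frac{\mathcal L}\eta\sum_{x\in I,\ y\in\mathbb Z\setminus I}s(x-y)\,(v''_xv_y+v_xv''_y).$$

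Define $U_I=\sum_\pm\sum_{|y-i_\pm|\le\ell}\sqrt{s(y-i_\pm)}\,v_y$, and define $U'_I,U''_I$ likewise. Then $U''_I\ge c\sigma\operatorname{Tr}V''$. Across $i_\pm$ we have $s(x-y)^2\le s(x-i_\pm)s(y-i_\pm)$. Use this when $y$ is within distance $\ell$ of $i_\pm$, and use the decay of $s$ otherwise. Outside an event of probability $\delta^2=e^{-c\log^3N}$, this gives
$$v(B)\le U''_I\,\Xi_I,\qquad \Xi_I=\mathcal L\big[\sigma^{-1}+\eta^{-1}(U_I+\sigma\tilde v(B))\big].$$

We now replace $M''$ by $M'$. Let $q$ be the conditional $\delta$-quantile of $U''_I$ given $M_I$. Conditional independence gives $\delta\,\mathbb P(v(B)>q\,\Xi_I)\le\delta^2$. Equality of conditional laws gives $\mathbb P(U'_I<q)\le\delta$. Thus $v(B)\le U'_I\Xi_I$ w.h.p., simultaneously for all $I$.

Since $p<1$, the averages of $U'_I$ and $U_I$ over $I$ are at most $C\sigma\operatorname{Tr}V'$ and $C\sigma\tilde v(B)$, respectively. By Markov's inequality, some $I$ satisfies both bounds up to a constant. ∎

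We often partition the ring into arcs $B_j$ with lengths between $\ell/8$ and $\ell/4$. Then $\sum_j\tilde v(B_j)\le C\operatorname{Tr}V$ and $\max_j\tilde v(B_j)\le C\max_jv(B_j)$. The local rings $M'_j$ split into a bounded number of families, each consisting of independent matrices.

## Excluding rare droplets

Let $\mathcal L_1=(\log N)^{A_1}$ and $\mathcal L_0=(\log N)^{A_0}$, where $A_1$ is large and $A_0$ is larger still. Define $K_\ell>0$ by the following equation on the ring of size $\ell$:
$$\mathbb E\operatorname{Tr}P(K_\ell\sigma_\ell)=K_\ell^2/\mathcal L_0 . \tag{S12}$$
The root is unique, because $\mathbb E\operatorname{Tr}P(\eta)/\eta^2$ decreases strictly from $\infty$ to $0$. It increases with $N$ and is continuous in the parameters. From $P\le1$ and (S5),
$$K_\ell\le\sqrt{\ell\mathcal L_0},\qquad K_\ell\le C\mathcal L_0\,\ell\sigma_\ell . \tag{S13}$$
Put $K^*(N)=\max_{b\le\ell\le N}K_\ell$. Call $K$ *admissible at $\ell$* if $\mathcal L_0\sqrt b\le K\le N$ and $K\ge K_{\ell'}$ for all $b\le\ell'<\ell$.

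**Lemma 6.** *Let $K$ be admissible at $\ell$, and let $B$ be an arc of at most $\ell$ sites in any ring of size $n\ge\ell$.*

*(a) On the ring of size $\ell$, $\operatorname{Tr}P(K\sigma_\ell)\le K^2/\mathcal L_1$ w.h.p.*

*(b) At $\eta=K\sigma_\ell$, we have $v(B)\le K/\sigma_\ell$ w.h.p.*

*(c) For $\sigma_\ell\le\eta\le K\sigma_\ell$, we have $\|v(B)\|_{L^4}\le C\mathcal L_1^2K/\sigma_\ell$.*

*Proof.* In this proof $\mathcal L$ is independent of $A_0$ and $A_1$.

(a) We use induction on $\ell$. The claim is trivial for $\ell\le K^2/\mathcal L_1$. Otherwise put
$$\Lambda=\mathcal L_1^4,\qquad \ell'=\lceil\ell/\Lambda\rceil,\qquad r=\lceil\ell\Lambda^{-2p/(2p-1)}\rceil,\qquad h=K\sigma_{\ell'}.$$
For large $A_0$ we have $\Lambda\le\mathcal L_0$, $r\ge b\log N$ and $K\sigma_\ell\ge\sigma_r$.

Use local rings of size $\ell'$ and the field $h$. With $\xi_j=\operatorname{Tr}P'_j(h)/K^2$, Lemma 5 reads
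$$v(B_j)\le\mathcal L\,\xi_j\,\big(K/\sigma_{\ell'}+\tilde v(B_j)\big). \tag{S14}$$
By induction, $\xi_j\le1/\mathcal L_1$ w.h.p. By admissibility, $\mathbb E\xi_j\le1/\mathcal L_0$. There are at most $C\Lambda$ arcs, so Chernoff's bound gives $\sum_j\xi_j\le\mathcal L$ w.h.p. Summing (S14) and absorbing the last term gives $\operatorname{Tr}V(h)\le\mathcal LK/\sigma_{\ell'}$.

Now apply Lemma 1(c) with profile $T^r$ and $\eta=K\sigma_\ell$. Since $F(\eta+h)-F(\eta)\le\mathcal Lh\,\mathbb E_X\operatorname{Tr}V(h)$, we get
$$\operatorname{Tr}V(K\sigma_\ell)\le\mathcal L\Big(\frac K{\sigma_{\ell'}}+\frac{\ell h}{t_r}+\frac1{\sigma_r}\Big)\le\frac{\mathcal LK}{\Lambda^p\sigma_\ell}\le\frac K{\mathcal L_1\sigma_\ell}.$$
The union over arcs and the passage to $\mathbb E_X$ multiply the failure probability by at most $N^C$. There are at most $\log N$ steps, so the conclusion holds w.h.p.

Parts (b) and (c) are trivial for $\ell\le K$, so assume $\ell>K$ and write $\sigma=\sigma_\ell$. For (b), use (S14) with local rings of size $\ell$, apply (a), and maximise over $j$.

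(c) Put $h=\mathcal L_1^2K\sigma$. For each $\sigma\le\eta\le h$, a ring of size $\ell$ satisfies $\operatorname{Tr}V'(\eta)\le h/(\mathcal L_1\sigma^2)$ w.h.p. For $\eta\ge K\sigma$ this follows from (a) and monotonicity. For smaller $\eta$ it follows from (a) and Lemma 1(c), with the flat profile and increment $K\sigma$.

Let $v^*$ be the supremum of $\|v(B)\|_{L^4}$ over arcs of at most $\ell$ sites and over fields with $\sigma\le\omega\le h$ and $|\log\omega_x-\log\omega_y|\le d(x,y)/\ell$. Given such $B$ and $\omega$, the field $\omega'=\max(\omega,he^{-d(\cdot,B)/\ell})$ lies in the same class. Convexity in $\log\omega$ gives
$$\Phi(\omega+h1_B)-\Phi(\omega)\le\Phi(\omega'+h1_B)-\Phi(\omega)\le C\log N\sum_{d(x,B)\le C\ell\log N}\omega'_x\,v_x(\omega').$$
Cover the range of summation by $C\log N$ short arcs $B'$. By Lemma 5, each contributes at most $(\mathcal L/\mathcal L_1)\,h\,(h/\sigma^2+\tilde v(B'))$ w.h.p. Lemma 1(c), with the flat profile on $B$, now yields
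$$v^*\le Ch/\sigma^2+(\mathcal L/\mathcal L_1)\,v^* .$$
Since $v^*$ is finite, (c) follows. ∎

From here on, $\mathcal L$ may depend on $A_0$ and $A_1$.

## Overlaps and the resolvent

In this subsection the constants may depend on $b$.

**Lemma 7.** *The functions in (1) are continuous, and $c\le O^{\rm d}_nI_n\le C$. With $\eta_*=N^{-10}$,*
$$\mathbb E\operatorname{Tr}P(\eta)\le\mathcal L\,n\eta^2\,O^{\rm d}_n\qquad(\eta\ge\eta_*), \tag{S15}$$
$$\mathcal L^{-1}\,\mathbb E(\operatorname{Tr}V(\eta_*))^2\le\pi n\,O^{\rm d}_n\le\liminf_{\eta\to0}\mathbb E(\operatorname{Tr}V(\eta))^2\le Cn^2. \tag{S16}$$

*Proof.* Remove the site $0$. Let $u_0=e_0-G_1m$ and $\epsilon_0^*=z-J_{00}+m^TG_1m$ be the values of $u$ and $\epsilon^*$ at zero field. Almost surely the spectrum is simple, and the eigenvalues are the solutions of $\epsilon_0^*(z)=\epsilon_0$, with eigenvectors $u_0$.

We have $d\epsilon_0^*/dz=u_0^Tu_0$ and $O_{\alpha\alpha}=\|u_0\|^4/|u_0^Tu_0|^2$. The area formula and translation invariance give
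$$O^{\rm d}_n=\mathbb E\big[\rho(\epsilon^*_0)\|u_0\|^2\big],\qquad O^{\rm d}_nI_n=\mathbb E\,\rho(\epsilon_0^*).$$
A shift of $z$ is equivalent to a shift of all the $\epsilon_x$. Since $\log\rho$ is Lipschitz, both expressions are continuous in $z$.

Fix $\vartheta\in(1/(2p),1)$. Applying (S5) to a Schur complement on at most two sites gives $\mathbb E|(G_1)_{yy'}|^{2\vartheta}\le C$. Therefore $\mathbb E|m^TG_1m|^{2\vartheta}\le C(\sum_yS_{0y}^\vartheta)^2\le C$. This gives $\mathbb E\rho(\epsilon_0^*)\ge c$, and in particular $O^{\rm d}_n\ge c$.

It suffices to prove (S15) at $\eta=\eta_*$. Lemma 2 and translation invariance give $\mathbb Ev_0\le\mathcal L\,\mathbb E[a\varrho^{-3}]+\eta$. We also have
$$a\le\eta\|u_0\|^2,\qquad|\epsilon^*-\epsilon_0^*|\le\eta^2\|m\|^2\|G_1\|^3.$$
Hence $a\varrho^{-3}\le C\eta\,\rho(\epsilon_0^*)\|u_0\|^2$ when $\|G_1\|\le\eta^{-3/5}$ and $\|m\|^2\le N$. By (S5), the complementary event has probability at most $CN^2\eta^{6/5}=C\eta$. Since $a\varrho^{-3}\le1$, (S15) follows.

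By (S3), $\operatorname{Tr}P\le\operatorname{Tr}P_1+1$. Together with (S5), this gives
$$\mathbb E(\operatorname{Tr}V)^2=\frac n\eta\,\mathbb E[v_0\operatorname{Tr}P]\le\frac n\eta\big(2\mathbb Ev_0+Cn\,\mathbb P(\operatorname{Tr}P_1\ge1)\big)\le\frac{2n}\eta\,\mathbb Ev_0+Cn^4\eta .$$
This proves the first inequality in (S16).

For the second, use $v_0\operatorname{Tr}V\ge\|Ve_0\|^2$ and substitute $w=\eta\zeta$ in (S4). As $\eta\to0$, the quantity $\eta^2\|Ve_0\|^2$ tends to $\|u_0\|^6/(\|u_0\|^4+|\zeta|^2)^2$, whose integral over $\zeta$ is $\pi\|u_0\|^2$. Now apply Fatou's lemma. The last inequality is (S5). ∎

## The delocalised phase

**Lemma 8.** *Fix $\delta>0$, and suppose that $K=K_\ell=\max_{\ell'\le\ell}K_{\ell'}\ge\sqrt b\,N^\delta$. Let $\ell\le n\le N$. On the ring of size $n$, every arc $B$ of $\ell$ sites satisfies*
$$\sigma_\ell^2\,\mathbb E\,v(B)^2\ge K^2/\mathcal L\qquad(0<\eta\le K\sigma_\ell). \tag{S17}$$
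*If also $n\le\ell\sqrt K$, then $K_n\ge K(n/\ell)^{1-p}/\mathcal L$.*

*Proof.* Let $r=\lceil\ell/\Lambda\rceil$, where $\Lambda$ is a power of $\log N$ to be chosen. By (S13), $r\ge b$. Until $\Lambda$ is chosen, $\mathcal L$ does not depend on it.

*Step 1: the cost of a cut.* Let $b\le r'\le\ell$. Lemma 6(c) and (S1) give $e^n_{r'}(\sigma_{r'})\le\mathcal LK^2n/r'$. By Lemma 3(a), $\mathcal E^n_{r'}\le\mathcal LK^2n/r'$. Lemma 3(b) then gives, for $\eta\le1/N$,
$$\sum_yT'_{0y}\,\mathbb E\,v_0v_y\le\mathcal LK^2/r'. \tag{S18}$$
This holds for $M$ with $T'=T^{r'}$. If $r'\le r$, it also holds for $M^r$ with $T'=T^{r'}-T^r$.

Consider either $M$ with $n=\ell$, or $M^r$ with any $n\ge\ell$. At most $\min(j,n)$ bonds of length $j$ cross a given point. The profile $T$ of all bonds crossing that point thus satisfies
$$\mathbb E\langle v,Tv\rangle\le\int d\mu(\lambda)\sum_{j\in\mathbb Z}\min(|j|,n)\,e^{-\lambda|j|}\,\mathbb E\,v_0v_j ,$$
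where $\lambda>1/r$ in the case of $M^r$. We split this expression as follows.

- Terms with $|j|>C\lambda^{-1}\log N$ contribute at most $C$, by (S5). Discard them.
- The range $\lambda>1/b$ contributes at most $Cb\log N\le K^2$.
- Each dyadic range $1/(2r')<\lambda\le1/r'$ contributes at most $\mathcal LK^2$, by (S18).
- For $M$ with $n=\ell$, so does the remaining range $\lambda\le1/\ell$.

By (S8) and the limit $\eta\to0$, deleting all bonds across any set of points lowers $\mathbb E\Phi(\cdot,0)$ by at most $\mathcal LK^2$ per point.

*Step 2: the gain is extensive.* Adding bonds raises $\mathbb E\Phi$. By Step 1, the analogue of $\mathcal E^\ell_r$ for an open chain of $\ell$ sites is therefore at least $\mathcal E^\ell_r-\mathcal LK^2$.

Cut the ring of size $n$ into $\lfloor n/\ell\rfloor$ such chains and a remainder, whose gain is nonnegative. Use monotonicity for $M$ and Step 1 for $M^r$. This gives
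$$\mathcal E^n_r\ge\lfloor n/\ell\rfloor\,(\mathcal E^\ell_r-\mathcal LK^2).$$

*Step 3: the gain exceeds the cost.* On the ring of size $\ell$ at $\eta=K\sigma_\ell$, (S12) says that $\mathbb Ev_0=K/(\mathcal L_0\ell\sigma_\ell)$. Jensen's inequality gives $e^\ell_r(\eta)\ge c\Lambda^{2p-1}K^2/\mathcal L_0^2$. Lemma 3(b) then gives
$$\mathcal E^\ell_r\ge(\Lambda^{2p-1}/\mathcal L-C)K^2 .$$
Choose $\Lambda$ large. Step 2 and Lemma 3(a) show that $e^n_r(\eta)\ge K^2n/\ell$ for all $0<\eta\le K\sigma_\ell$. By (S1), $e^n_r(\eta)\le C(n/r)\sigma_r^2\,\mathbb Ev(B)^2$. This proves (S17).

For $\sigma_\ell\le\eta\le K\sigma_\ell$, combine (S17) with Lemma 6(c) and Hölder's inequality. This gives $\mathbb Ev_0\ge K/(\mathcal L\ell\sigma_\ell)$. With this $\mathcal L$, put $K'=K(n/\ell)^{1-p}/\mathcal L$. If $n\le\ell\sqrt K$, then $\eta=K'\sigma_n$ lies in the allowed range, and $\mathbb E\operatorname{Tr}P(\eta)\ge K'^2$. Hence $K_n\ge K'$. ∎

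**Proposition 1.** *For $0<\delta<1-p$ there is $N_0$, independent of $b$, with the following property. If $K^*(N)\ge\sqrt b\,N^\delta$ for one $N\ge N_0$, then $O^{\rm d}_N=N^{1-o(1)}$ as $N\to\infty$.*

*Proof.* Let $N\le N'\le N^2$. Replace $N$ by $N'$ in all definitions, which only increases the $K_\ell$. Start from a length $\ell\le N$ that maximises $K_\ell$.

Use Lemma 8, with $\delta/2$, to pass to $n=\min(N',\lfloor\ell\sqrt{K_\ell}\rfloor)$. Then pass to a maximiser among the lengths up to $n$, and repeat. Each step lowers $K_\ell/\ell^{1-p}$ by at most a factor $\mathcal L$. Until $n=N'$, each step also multiplies $K_\ell$ by at least $N^{c\delta}$. By (S13) the number of steps is bounded, so
$$K^*(N')\ge K^*(N)\,(N'/N)^{1-p}\,(\log N)^{-C(\delta)} .$$

In particular, the hypothesis holds again at $N^2$. Iterating gives $K^*(N)\ge N^{1-p-o(1)}$ as $N\to\infty$. By (S13), the maximising length is $\ell=N^{1-o(1)}$. Now (S17) with $n=N$ and $\eta=\eta_*$, together with (S16), proves the claim. ∎

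## The localised phase

In this subsection the constants may depend on $b$. Define
$$\beta_n=\mathbb E\min(1,\sigma_n^2\|G\|_2^2)$$
on the ring of size $n$. Since $\|G\|_2\ge1/\|Me_0\|$, we have $\beta_n\ge cn^{-2}$.

**Lemma 9.** *Let $1/N\le\sigma\le1$, and suppose that $\operatorname{Tr}P(\sigma)\le D$ w.h.p., where $D\ge1$. Let $T\le S$ have entries at most $\sigma^2$. Then, at every field $0<\eta\le\sigma$,*
$$\mathbb E\langle v,Tv\rangle\le\mathcal LD\;\mathbb E\operatorname{Tr}P(\sigma).$$

*Proof.* Put $\kappa=1/(2D)$, and let $X$ be independent of $M$, with constant profile $\kappa\sigma^2$. By (S8) and monotonicity,
$$\tfrac\kappa2\,\mathbb E\langle v,Tv\rangle\le\mathbb E\Phi(M+X,\sigma)-\mathbb E\Phi(M,0).$$
Use Lemma 1(b) and the concavity of $\Phi$ in $\eta^2$. For some $0\le h\le N$,
$$\mathbb E_X\Phi(M+X,\sigma)\le\Phi(M,\sigma)+\frac{(C\sigma+h)^2}{\sigma^2}\operatorname{Tr}P(\sigma)-\frac{2Dh^2}{\sigma^2}.$$
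The right side is at most $\Phi(M,\sigma)+C\operatorname{Tr}P(\sigma)$ w.h.p., and always at most $\Phi(M,\sigma)+N^C$. Conclude with (S6). The additive errors are absorbed because $\mathbb E\operatorname{Tr}P(\sigma)\ge cN^{-2}$. ∎

**Lemma 10.** *Let $K$ be admissible at $\ell\ge\log N$. Then*
$$\beta_\ell/\mathcal L\le t_\ell\,O^{\rm d}_\ell\le\mathcal LK^4\beta_\ell, \tag{S19}$$
$$\beta_n\le\mathcal LK^4\,(n/\ell)^{1-2p}\,\beta_\ell\qquad\text{for }\ell\le n\le\min(N,\ell/\beta_\ell). \tag{S20}$$

*Proof.* Write $\sigma=\sigma_\ell$. The lower bound in (S19) follows from $\beta_\ell\le2\mathbb E\operatorname{Tr}P(\sigma)$ and (S15).

By Lemma 6(a), $\operatorname{Tr}P(\sigma)\le\min(K^2,\sigma^2\|G\|_2^2)$ w.h.p. Hence $\mathbb E\operatorname{Tr}P(\sigma)\le2K^2\beta_\ell$. Lemma 9 with the flat profile, followed by (S16), gives the upper bound.

For (S20), partition the ring of size $n$ and use local rings of size $\ell$. Put
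$$\zeta_j=\mathcal L\sigma^2\|G'_j\|_2^2,\qquad Z=\sum_j\min(1,\zeta_j),\qquad \beta=(n/\ell)\beta_\ell\le1 .$$
Then $\mathbb EZ\le\mathcal L\beta$, and Chernoff's bound gives $Z\le\mathcal L$ w.h.p.

Sum Lemma 5 over the arcs with $\zeta_j\le1$, using $\operatorname{Tr}V'\le\eta\|G'\|_2^2$. If the factor $\mathcal L$ in $\zeta_j$ is large enough, the terms containing $\tilde v$ add up to at most $\frac12\operatorname{Tr}V$. For each $\sigma_n\le\eta\le\sigma$ we obtain, w.h.p.,
$$\sigma\operatorname{Tr}V\le2Z+2\sigma\sum_{j:\,\zeta_j>1}v(B_j). \tag{S21}$$
The last sum has at most $Z$ terms.

At $\eta=\sigma$, Lemma 6(b) and the monotonicity of $P$ give $\sigma v(B_j)\le K^2$. Thus $\operatorname{Tr}P(\sigma)\le4K^2Z\le\mathcal LK^2$ w.h.p., and $\mathbb E\operatorname{Tr}P(\sigma)\le\mathcal LK^2\beta$. Apply Lemma 9 to the sum of the flat profiles on the $B_j$. It gives $\sigma^2\sum_j\mathbb Ev(B_j)^2\le\mathcal LK^4\beta$ for all $\eta\le\sigma$.

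Squaring (S21) now gives $\sigma^2\mathbb E(\operatorname{Tr}V)^2\le\mathcal LK^4\beta$. By (S5),
$$\mathbb P(\|G\|_2\ge1/\eta)\le\mathcal LK^4\beta\,\eta^2/\sigma^2$$
for $\sigma_n\le\eta\le\sigma$. The same bound holds for $\eta>\sigma$, since the probability is then at most $2(\eta/\sigma)^2\,\mathbb E\operatorname{Tr}P(\sigma)$. Inserting it into $\beta_n=\int_0^1\mathbb P(\sigma_n^2\|G\|_2^2\ge\lambda)\,d\lambda$ costs one more logarithm and proves (S20). ∎

**Proposition 2.** *For $0<\gamma<2p-1$ there is $\tau>0$ such that the following holds for every large $n_0$. Suppose that $\beta_{n_0}<n_0^{-\gamma}$, and that $K^*(N)<N^\tau$ for $n_0\le N\le n_0^{1/\tau}$. Then $O^{\rm d}_N=N^{o(1)}$.*

*Proof.* Choose $\tau<\gamma(2p-1-\gamma)/20$, and put $n_{j+1}=\lfloor n_j^{1+\gamma}\rfloor$. We prove three statements by induction on $N\ge n_0$:

1. $N^\tau$ is admissible at $N$;
2. $t_NO^{\rm d}_N\le N^{-\gamma/2}$;
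3. $\beta_N\le N^{-\gamma}$ if $N$ is one of the $n_j$.

Statement 1 is assumed for $N\le n_0^{1/\tau}$. For larger $N$, (S13) gives $K_\ell\le N^\tau$ when $\ell\le N^\tau$. When $N^\tau<\ell<N$, statement 2 at $\ell$ and (S15) give $\mathbb E\operatorname{Tr}P(\sigma_\ell)<1/\mathcal L_0$, so $K_\ell<1$.

For $n_j\le N\le n_{j+1}$, (S20) now gives
$$\beta_N\le N^{5\tau}(N/n_j)^{1-2p}\,n_j^{-\gamma}\le N^{5\tau-\gamma}.$$
Together with (S19), this proves statement 2. At $N=n_{j+1}$, the first inequality and the choice of $\tau$ prove statement 3.

The argument for statement 1 now works with any positive exponent in place of $\tau$, once $N$ is large. Hence $K^*(N)\le N^{o(1)}$.

Let $\gamma_*=\liminf(-\log\beta_N/\log N)$, which is positive and finite. For $0<\gamma'<\gamma_*$, apply (S20) with $n=N$ and $\ell=\lceil N^{1/(1+\gamma')}\rceil$. It gives $\gamma_*\ge2p\gamma'/(1+\gamma')$. Letting $\gamma'\to\gamma_*$ gives $\gamma_*\ge2p-1$. Then (S19) and $O^{\rm d}_N\ge c$ complete the proof. ∎

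## Proof of the theorem

*Part (i).* There are three cases.

- If $\limsup\log K^*(N)/\log N>0$, Proposition 1 applies and $\theta=1$.
- If $K^*(N)\le N^{o(1)}$ and $\liminf\log\beta_N/\log N<0$, Proposition 2 applies and $\theta=0$.
- Otherwise $K^*(N)\le N^{o(1)}$ and $\beta_N=N^{-o(1)}$. Then (S19) gives $t_NO^{\rm d}_N=N^{o(1)}$, so $\theta=2p-1$.

The statement about $I_N$ follows from Lemma 7.

*Part (ii).* By this classification, a point with $\theta=1$ satisfies the hypothesis of Proposition 1 strictly for some $\delta$ and $N$. A point with $\theta=0$ satisfies the hypothesis of Proposition 2. Each hypothesis then consists of finitely many strict inequalities between continuous functions of $(p,W,z)$, and the thresholds are uniform on compact sets. Both phases are therefore open. They are disjoint, so they cannot cover a path that meets both.

*Part (iii), strong disorder.* We use fractional moments [15]. Fix $\vartheta\in(1/(2p),1)$. For every principal submatrix,
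$$G_{xy}=G_{xx}\big(\delta_{xy}-(m^TG_1)_y\big),\qquad\mathbb E_x|G_{xx}|^{2\vartheta}\le C_\vartheta W^{-2\vartheta}.$$
The average of $|(m^TG_1)_y|^{2\vartheta}$ over $m$ is at most $\sum_{x'}S_{xx'}^\vartheta|(G_1)_{x'y}|^{2\vartheta}$. The sums $\sum_{x'}S^\vartheta_{xx'}$ are bounded uniformly in the ring size.

For large $W$, induction on the number of sites therefore gives $\sum_y\mathbb E|G_{xy}|^{2\vartheta}\le1$ for all $z$. Hence
$$\mathbb E\operatorname{Tr}P(\eta)\le\sum_x\mathbb E\min(1,\eta^2\|Ge_x\|^2)\le n\eta^{2\vartheta}.$$
For fixed $b$, it follows that $K^*(N)\le\mathcal L$ and $\beta_N\le CN^{1-2p\vartheta}$. Thus $\theta=0$.

*Part (iii), large bandwidth.* Fix $(p,W,z)$ and let $b\to\infty$. Take the ring of size $N=\lceil b^{1.1}\rceil$ and the field $\eta=t_N$. Then $\eta\to0$, $\eta\ge cb^{-0.1}$ and $S_{xy}\le C/b$.

Remove the site $0$. The variables $m^Tg_1m$ and $a-\eta-\sum_yS_{0y}(V_1)_{yy}$ are centred, with variance at most $C/(b\eta^2)$. By (S3), removing or resampling one row and column changes $\sum_yS_{0y}v_y$ by at most $C/(b\eta)$. The Efron–Stein inequality bounds the variance of this sum by $CN/(b\eta)^2=o(\eta^2)$.

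Consequently $\epsilon^*\to z$ and $a/a_0\to1$ in probability, where
$$a_0=\eta+t\,\mathbb Ev_0,\qquad t=\sum_us(u)\asymp1 .$$
If $a_0\le1/4$, integrating $v_0=a/R^2$ over $\epsilon_0$ gives
$$a_0/t\ge\mathbb Ev_0\ge c\,a_0\log(1/a_0).$$
Thus $a_0\ge c$ in all cases, and hence $\mathbb Ev_0\ge c$ for large $b$.

With $K=N\sigma_N$ we have $K\sigma_N=\eta$ and $\mathbb E\operatorname{Tr}P(\eta)=K^2\,\mathbb Ev_0>K^2/\mathcal L_0$. Therefore
$$K^*(N)\ge N\sigma_N\ge\sqrt b\,N^{(1-p)/11}.$$
The threshold in Proposition 1 is independent of $b$, so $\theta=1$ for every sufficiently large $b$.

For such a $b$, increasing $W$ leads from $\theta=1$ to $\theta=0$. By part (ii), some intermediate $W_c$ has $\theta=2p-1$. ∎
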